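# A Minimax Analysis of the Multi-Factor Cox-Ingersoll-Ross Model over a Fixed Time Span

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-factor Cox-Ingersoll-Ross (CIR) model the short rate is a sum of $K$ independent square-root diffusions. We determine how accurately the volatilities and the factors can be recovered when the volatilities are distinct and the sum is observed at $T$ equidistant times in a fixed interval. The minimax rate for each volatility is $T^{-1/P}$, where $P$ is the smallest power of two larger than $K$. For $K\ge2$, the optimal rate for smoothing a factor at a given date is $T^{-1/(2Q)}$, where $Q$ is the smallest power of two not smaller than $K$. Explicit estimators attain both rates, and neither rate requires the Feller condition. With known parameters, we also solve the smoothing problem for any observed set of linear combinations of the factors. Lastly, we consider $K\ge2$ factors that satisfy the Feller condition, under a compactly supported prior with a conditional density for the volatilities. The Gibbs sampler that alternates between factor paths and parameters then needs at least of order $T^{1-2/P}$ sweeps per effective draw, even if both blocks are drawn exactly.

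**Keywords:** Cox-Ingersoll-Ross process, latent factors, minimax lower bound, smoothing, coupling, data augmentation.

**JEL classification:** C11, C13, C22, C58, G12.

## 1 Introduction

The square-root diffusion of Feller (1951) entered finance through Cox et al. (1985). A single such process describes interest rates poorly, and the usual remedy is to add several of them, cf. Longstaff and Schwartz (1992), Chen and Scott (1993) and Jagannathan et al. (2003). The *$K$-factor CIR model* is

$$
Y_t=\sum_{k=1}^K X_{k,t},\qquad dX_{k,t}=(a_k+b_kX_{k,t})\,dt+\sigma_k\sqrt{X_{k,t}}\,dW_{k,t},\qquad X_{k,0}=x_k, \tag{1}
$$

where $W_1,\dots,W_K$ are independent Brownian motions. We call $v_k=\sigma_k^2$ the volatilities and let $\theta=(v,a,b,x)$ range over

$$
\Theta=\{0<v_1<\dots<v_K\}\times(0,\infty)^K\times\mathbb R^K\times(0,\infty)^K .
$$

Ties are excluded because two factors with the same $b_k$ and $v_k$ add up to a single one, cf. Shiga and Watanabe (1973). Factor $k$ avoids zero almost surely if and only if it satisfies the *Feller condition* $2a_k\ge v_k$. The data are $\tilde y_T=(Y_0,Y_\Delta,\dots,Y_1)$ with $\Delta=1/T$.

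Amengual and Puig-Codina (2026) give an exact Bayesian treatment of the case $K=1$, including posterior simulation and smoothing. Their large-sample theory keeps $\Delta$ fixed. They explain the tight posterior of $\sigma^2$ in their application, however, by an infill argument: quadratic variation reveals this parameter. They close by proposing model (1) as a next step, since their samplers can be run factor by factor once the latent paths have been imputed.

This paper establishes how much precision and sampling efficiency can survive that step. Table 1 summarizes the answer. For example, a third factor leaves the rate for the volatilities unchanged, while a fourth halves its exponent. No estimator avoids this loss, even if it is given the drift parameters and the initial value of every factor.

**Table 1: Optimal rates and the cost of data augmentation**

| Number of factors | 1 | 2 | 3 | 4 | 5–7 | 8 |
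|---|---|---|---|---|---|---|
| Volatility $v_k$ | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/4}$ | $T^{-1/8}$ | $T^{-1/8}$ | $T^{-1/16}$ |
| Factor $X_{k,t}$ | – | $T^{-1/4}$ | $T^{-1/8}$ | $T^{-1/8}$ | $T^{-1/16}$ | $T^{-1/16}$ |
| Sweeps per effective draw | – | $T^{1/2}$ | $T^{1/2}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{7/8}$ |

*Notes: The first two rows are matching upper and lower bounds. The last row is a lower bound for the two-block Gibbs sampler under the assumptions of Theorem 4.*

Two lines of earlier work are closest to ours. The first uses quadratic covariations to identify hidden states. Longstaff and Schwartz (1992) rewrite the two-factor model in terms of the short rate and its variance. Collin-Dufresne et al. (2008) use covariations as state variables in affine models, and Barucci et al. (2003) iterate covariations. Crisan et al. (2009) show how quadratic variation constrains a continuous-time filter.

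The second line concerns rates in stochastic volatility models. The rate $T^{-1/4}$ appears for the filtered variance in Nelson and Foster (1994). Hoffmann (2002) proves it optimal for a diffusion parameter of a hidden variance driven by independent noise. Vetter (2015) and Cuchiero and Teichmann (2015) estimate the volatility of volatility nonparametrically. Chong et al. (2024) and Liu (2026) give minimax theories under rough volatility and under jumps, respectively.

These results suggest the exponent $1/4$ for two factors. The published lower bounds known to us stop at the volatility of volatility, however, and none covers model (1). This model leaves no freedom to design a least favorable volatility process: it has finitely many parameters, and the same $K$ Brownian motions drive the observation and all its iterated covariations. Our main contribution is a coupling that gives the sharp lower bound within this model for every $K$.

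Section 2 constructs the estimators (Proposition 1 and Theorem 1). Section 3 gives the lower bounds for the volatilities (Theorem 2) and for smoothing (Theorem 3). Section 4 applies them to posterior distributions and data augmentation (Theorem 4), and Section 5 concludes. The proofs are in Appendix A.

## 2 Recovering the Factors

### 2.1 Iterated Covariations

Products and powers of vectors are taken coordinatewise. For $f\in\mathbb R^K$ write $S^f_t=f^\top X_t$. Independence of the Brownian motions gives

$$
d\langle S^f,S^g\rangle_t=S^{vfg}_t\,dt .
$$

In particular, the power sums $S_{j,t}=\sum_k v_k^jX_{k,t}$ satisfy

$$
S_0=Y,\qquad d\langle S_i,S_j\rangle_t=S_{i+j+1,t}\,dt. \tag{2}
$$

Each round of covariations therefore doubles the number of known power sums. After $\ell$ rounds we know $S_j$ for $j<2^\ell$. Thus $S_j$ first appears in round $\operatorname{len}(j)$, the number of binary digits of $j$, with $\operatorname{len}(0)=0$.

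Let $\mathbf S=(S_0,\dots,S_{K-1})^\top$. Given $v$, the factors are obtained from $\mathbf S$ by inverting a Vandermonde matrix. The volatilities are encoded in the next power sum, as in Prony's method:

$$
S_K=\gamma^\top\mathbf S,\qquad\text{where}\quad \prod_{k=1}^K(z-v_k)=z^K-\sum_{j=0}^{K-1}\gamma_jz^j. \tag{3}
$$

With discrete data, each round costs a square root. Define

$$
h_\ell=\Delta^{1/2^\ell},\qquad r_T=h_{\operatorname{len}(K)},\qquad s_T=h_{\operatorname{len}(K-1)+1}.
$$

In the notation of the abstract, $r_T=T^{-1/P}$ and $s_T=T^{-1/(2Q)}$.

### 2.2 Estimation

Fix a compact set $\Theta^\dagger\subset\Theta$, and let $(\mathcal F_t)$ be the filtration of the Brownian motions. Let $h\le1$ be a multiple of $\Delta$, and let $f$ be a vector that may depend continuously on $\theta$. We call $(U_i)_{0\le i<\lfloor1/h\rfloor}$ an *$h$-proxy for $f$* if $U_i$ is computed from the data in $[ih,(i+1)h]$ and, for every $p<\infty$,

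$$
\|U_i-S^f_{ih}\|_{L^p}\le C_p\sqrt h,\qquad \|\mathbb E\{U_i\mid\mathcal F_{ih}\}-S^f_{ih}\|_{L^p}\le C_p\,h, \tag{4}
$$

uniformly in $i$, $T$ and $\theta\in\Theta^\dagger$. The observations $Y_{i\Delta}$ form a $\Delta$-proxy for $(1,\dots,1)$. The next result adapts the autocovariance correction of Zhou (1996) so that it can be iterated.

**Proposition 1** *Covariation of proxies*

*Let $U$ and $V$ be $h$-proxies for $f$ and $g$. Set $m=\lceil h^{-1/2}\rceil+3$ and $h'=mh$, and suppose $h'\le1$. Then $(U_{im})_i$ is an $h'$-proxy for $f$, and*

$$
N_i=\frac1{(m-3)h}\sum_{j=im+1}^{im+m-3}(U_{j+1}-U_j)(V_{j+2}-V_{j-1})
$$

*is an $h'$-proxy for $vfg$.*

By (2), applying this $\ell$ times gives proxies for all $v^j$ with $j<2^\ell$, on blocks whose length is of order $h_\ell$. Computing them requires no knowledge of $\theta$.

To estimate $v$, take $\ell=\operatorname{len}(K)$. Let $\mathbf U_i$ collect the proxies for $v^0,\dots,v^{K-1}$, and let $U^*_i$ be the proxy for $v^K$. We estimate relation (3) using the previous block as an instrument:

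$$
\hat\gamma=\Big(\sum_{i\ge1}\mathbf U_{i-1}\mathbf U_i^\top\Big)^{-1}\sum_{i\ge1}\mathbf U_{i-1}U_i^* .
$$

Let $\hat v$ list, in increasing order, the real parts of the roots of $z^K-\sum_j\hat\gamma_jz^j$.

To estimate $X_t$, take $\ell=\operatorname{len}(K-1)$. Let $\hat X_t$ be the inverse Vandermonde matrix of $\hat v$ applied to the vector of proxies for $v^0,\dots,v^{K-1}$ on the block containing $t$. If a required inverse does not exist, the estimators are defined arbitrarily.

**Theorem 1** *Attainable rates*

*For every compact $\Theta^\dagger\subset\Theta$,*

$$
\lim_{c\to\infty}\limsup_{T\to\infty}\sup_{\theta\in\Theta^\dagger}\mathbb P_\theta\big(|\hat v-v|>c\,r_T\big)=0 .
$$

*If $K\ge2$ and $t\in(0,1)$, the same holds for the event $\{|\hat X_t-X_t|>c\,s_T\}$.*

## 3 Lower Bounds

The estimators of Section 2 discard much of the data at every round, so one might expect the exact likelihood to improve on their rates. This section shows that it cannot.

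### 3.1 Volatilities

Let $p(\theta)$ be the probability that no factor reaches zero on $[0,1]$. It is always positive, and it equals one when every factor satisfies the Feller condition.

**Theorem 2** *Local minimax lower bound*

*For every $K\ge1$, every $\theta=(v,a,b,x)\in\Theta$ and every $k$,*

$$
\lim_{c\downarrow0}\ \liminf_{T\to\infty}\ \inf_{\tilde v_k}\ \sup_{|v'-v|\le r_T}\mathbb P_{(v',a,b,x)}\big(|\tilde v_k-v'_k|>c\,r_T\big)\ \ge\ p(\theta).
$$

*The infimum is over all estimators based on $\tilde y_T$, including those that use $a$, $b$ and $x$.*

The bound holds at every parameter value and for each volatility separately. In particular, the slow rate is not caused by nearly equal volatilities or by a negligible factor.

### 3.2 Smoothing

For smoothing we can allow more general data. Suppose that $AX_{i\Delta}$ is observed for $0\le i\le T$, where $A$ is a known nonzero matrix. This covers any panel of yields observed without error and with known coefficients, since yields in the CIR term structure model are affine in the factors. Let $\mathcal V_0$ be the row space of $A$, and set

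$$
\mathcal V_{\ell+1}=\mathcal V_\ell+\operatorname{span}\{vfg:\ f,g\in\mathcal V_\ell\}.
$$

**Theorem 3** *Optimal smoothing rate*

*Let $\theta$ be known, with ties among the $v_k$ allowed. Fix $t\in(0,1)$, $f\in\mathbb R^K$ and an integer $L\ge1$.*

*i. If $f\in\mathcal V_L$, some estimator of $f^\top X_t$ has error $O_{\mathbb P}(h_{L+1})$.*

*ii. If $f\notin\mathcal V_{L-1}$, then, with the supremum taken over all estimators,*

$$
\lim_{c\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\tilde S}\ \mathbb P_\theta\big(|\tilde S-f^\top X_t|\le c\,h_{L+1}\big)=0 .
$$

The rate for an unobserved combination is thus determined by the first space that contains it. If no space contains it, no polynomial rate is attainable.

When only $Y$ is observed and $\theta\in\Theta$, the space $\mathcal V_\ell$ consists of the vectors $(q(v_1),\dots,q(v_K))$ with $q$ a polynomial of degree below $2^\ell$. A unit vector requires degree $K-1$. Hence, for $K\ge2$, the rate $s_T$ is optimal for every factor, and knowing the parameters does not improve it.

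With two observed series, with loadings $f$ and $g$, the space $\mathcal V_1$ is spanned by $f$, $g$, $vf^2$, $vfg$ and $vg^2$. All factors can be smoothed at rate $T^{-1/4}$ exactly when these five vectors span $\mathbb R^K$, which never happens for $K\ge6$.

### 3.3 The Coupling

Both lower bounds come from two factor paths that produce identical observations. In the case of the sum, we perturb only quantities that first appear in round $L$. By (2), this disturbs the diffusion coefficients of the power sums of round $L-1$, but not those of earlier rounds.

A feedback drift keeps the disturbance in round $L-1$ small. What remains of it disturbs round $L-2$, where a stronger feedback is applied, and so on down to the observations. With feedback of strength $1/h_\ell$ in round $\ell$, every round costs the same order of relative entropy.

Steering one process toward another and paying for the control in entropy is an established device, cf. Wang (2011) and Kulik and Scheutzow (2020). Here it is applied on $L$ time scales at once, and the observed coordinates are matched exactly although their diffusion coefficients differ.

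## 4 An Application to Bayesian Inference

In this section $\theta$ is drawn from a prior $\pi$, and $\mathbb P$ and $\mathbb E$ refer to the joint law of the parameters and the process. Let $\Pi(\cdot\mid\tilde y_T)$ be the posterior. We say that a scalar quantity $\psi$ has *posterior spread of exact order $\epsilon_T$* if

$$
\mathcal Q_T(c)=\mathbb E\Big\{\sup_{u\in\mathbb R}\Pi\big(|\psi-u|<c\,\epsilon_T\mid\tilde y_T\big)\Big\}
$$

satisfies $\lim_{c\downarrow0}\limsup_T\mathcal Q_T(c)=0$ and $\lim_{c\to\infty}\liminf_T\mathcal Q_T(c)=1$.

Write $\tilde X_T=(X_0,X_\Delta,\dots,X_1)$. An *imputation sampler* is a Markov chain whose sweep consists of two moves, each of which preserves the joint posterior of $(\theta,\tilde X_T)$:

1. A path move, which leaves $v$ unchanged.
2. A parameter move, which leaves $\tilde X_T$ unchanged.

The extension proposed by Amengual and Puig-Codina (2026) has this form, whichever of their samplers is used in the second move.

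**Theorem 4** *Posterior spread and slow mixing*

*Assume that*

1. *$K\ge2$, and $\pi$ is supported on a compact subset of $\Theta$ on which every factor satisfies the Feller condition;*
2. *under $\pi$, the conditional law of $v$ given $(a,b,x)$ has a Lebesgue density.*

*Then, for every $k$:*

*i. The posterior spread of $v_k$ is of exact order $r_T$. For $t\in(0,1)$, that of $X_{k,t}$ is of exact order $s_T$.*

*ii. For any imputation sampler in stationarity, the lag-one autocorrelation of the draws of $v_k$, given $\tilde y_T$, is $1-O_{\mathbb P}\big(1/(Tr_T^2)\big)$.*

*iii. For the Gibbs sampler with blocks $\tilde X_T$ and $(v,a,b)$, the reciprocal of the integrated autocorrelation time of $v_k$ is $O_{\mathbb P}\big(1/(Tr_T^2)\big)$.*

Roberts and Stramer (2001) showed that imputing a diffusion between observation dates can freeze its volatility parameter. Here nothing is imputed between dates, and the transition densities are exact. The slowdown arises because the imputed factors determine $v$ to within $T^{-1/2}$, whereas the data determine it only to within $r_T$.

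## 5 Conclusion

For a sum of independent square-root factors with distinct volatilities, observed over a fixed time span, we have found the optimal rates for the volatilities and for the factors. Both exponents are halved each time the number of factors doubles. Under the assumptions of Theorem 4, a better path sampler alone cannot remove the persistence of data augmentation. Doing so requires moves that change volatilities and paths together, or that integrate the paths out.

We have not determined limit distributions or efficiency constants, and our results do not concern a fixed $\Delta$ with a growing time span. Theorem 2 also leaves open whether the volatilities can be estimated faster on those paths where a factor reaches zero.

## A Proofs

Constants $C$ do not depend on $T$ or on time indices, and $T$ is taken large. Vectors carry the Euclidean norm and matrices the Frobenius norm. We use two standard properties of (1). All moments of $\sup_{t\le1}|X_t|$ are bounded on compact parameter sets. The law of the path is weakly continuous in $\theta$, by tightness and uniqueness in law.

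In the proofs of Proposition 1 and Theorems 1 and 4, $O(\epsilon)$ denotes a random variable whose $L^p$ norm is at most $C_p\epsilon$ for every $p<\infty$, uniformly on the compact parameter set.

**Proof of Proposition 1.**

The claim about $(U_{im})$ follows from $h\le h'$.

Write $\mathcal G_j=\mathcal F_{jh}$. Let $d_j$ and $d'_j$ be the martingale parts of the increments of $S^f$ and $S^g$ over $[jh,(j+1)h]$. Put $e_j=U_j-\mathbb E\{U_j\mid\mathcal G_j\}$ and $e'_j=V_j-\mathbb E\{V_j\mid\mathcal G_j\}$. These four variables are $O(\sqrt h)$, are $\mathcal G_{j+1}$-measurable and have mean zero given $\mathcal G_j$. By (4),

$$
\begin{aligned}
U_{j+1}-U_j&=(d_j-e_j)+e_{j+1}+O(h),\\
V_{j+2}-V_{j-1}&=(d'_{j-1}-e'_{j-1})+d'_j+d'_{j+1}+e'_{j+2}+O(h).
\end{aligned}
$$

Let $P_j$ be the product of the right-hand sides without their remainders. The $j$-th summand of $N_i$ is then $P_j+O(h^{3/2})$. Terms with different indices are conditionally orthogonal, so

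$$
\mathbb E\{P_j\mid\mathcal G_{j-1}\}=\mathbb E\{d_jd'_j+e_{j+1}d'_{j+1}-e_jd'_j\mid\mathcal G_{j-1}\}.
$$

Let $I_j=\int_{jh}^{(j+1)h}S^{vfg}_s\,ds$. By the Itô isometry,

$$
\zeta_j=P_j-I_j-(e_{j+1}d'_{j+1}-e_jd'_j)
$$

has mean zero given $\mathcal G_{j-1}$. It is $O(h)$ and $\mathcal G_{j+3}$-measurable. Split the indices in $N_i$ by their residue modulo four and apply Burkholder's inequality. This gives $\sum_j\zeta_j=O(h\sqrt m)$, and this sum has mean zero given $\mathcal G_{im}$.

The terms $e_{j+1}d'_{j+1}-e_jd'_j$ telescope to $O(h)$. Therefore

$$
N_i=\frac{\sum_jI_j}{(m-3)h}+\frac{\sum_j\zeta_j}{(m-3)h}+O\big(m^{-1}+\sqrt h\big).
$$

The first term is an average of $S^{vfg}$ over a subinterval of $[ih',(i+1)h']$, so it satisfies both bounds in (4) at scale $h'$. The second is conditionally centered and is $O(m^{-1/2})=O(\sqrt{h'})$. The third is $O(h')$. $\square$

**Proof of Theorem 1.**

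Let $h\asymp r_T$ be the block length used for $\hat\gamma$, and put $\hat G=h\sum_i\mathbf U_{i-1}\mathbf U_i^\top$. By (3) and (4), the residual $R_i=U_i^*-\gamma^\top\mathbf U_i$ is $O(\sqrt h)$, and its mean given $\mathcal F_{ih}$ is $O(h)$. The instrument $\mathbf U_{i-1}$ is $O(1)$ and $\mathcal F_{ih}$-measurable. There are at most $1/h$ blocks, so separating conditional means from martingale differences gives

$$
\hat G(\hat\gamma-\gamma)=h\sum_i\mathbf U_{i-1}R_i=O(h)
$$

whenever $\hat G$ is invertible. Moreover, $\hat G=G+O(\sqrt h)$, where $G=\int_0^1\mathbf S_t\mathbf S_t^\top dt$.

The matrix $G$ is almost surely positive definite. Indeed, along a suitable deterministic sequence of partitions, the realized covariation of $X$ converges almost surely to $\operatorname{diag}(v_k\int_0^1X_{k,t}\,dt)$, which is positive definite. On this event no nonzero linear combination of the factors vanishes identically. The same holds for $\mathbf S$, since the Vandermonde matrix is invertible.

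By weak continuity, the laws of the smallest eigenvalue of $G$, for $\theta\in\Theta^\dagger$, form a compact and hence tight family on $(0,\infty)$. Thus $(\hat\gamma-\gamma)/r_T$ is asymptotically tight, uniformly on $\Theta^\dagger$. Simple roots are smooth functions of the coefficients of a polynomial, so the same holds for $(\hat v-v)/r_T$.

The proxies used in $\hat X_t$ differ from $\mathbf S_t$ by $O(\sqrt{h_{\operatorname{len}(K-1)}})=O(s_T)$. Replacing $v$ by $\hat v$ in the inverse Vandermonde matrix adds an error of order $r_T$ in probability, uniformly on $\Theta^\dagger$. Since $r_T\le s_T$, the second claim follows. $\square$

The lower bounds start from a finite-dimensional case of the Gaussian change of variables formula, cf. Ramer (1974). We write $\mathrm{KL}$ for relative entropy.

**Lemma A.1** *Perturbation of a Gaussian vector.*

*Let $\xi\sim\mathcal N(0,\Delta I)$, let $O$ be an orthogonal matrix, and let $\varrho:\mathbb R^K\to\mathbb R^K$ be smooth and compactly supported, with $\|\nabla\varrho\|\le1/2$. Then*

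$$
\mathrm{KL}\big(\mathrm{Law}(O\xi+\varrho(\xi))\,\big\|\,\mathcal N(0,\Delta I)\big)\le\mathbb E\Big\{\frac{|\varrho(\xi)|^2}{2\Delta}+\|\nabla\varrho(\xi)\|^2\Big\}.
$$

**Proof of Lemma A.1.**

By rotation invariance we may take $O=I$. The map $\xi\mapsto\xi+\varrho(\xi)$ is a diffeomorphism, so the relative entropy equals

$$
\mathbb E\Big\{\frac{|\varrho|^2}{2\Delta}+\frac{\xi^\top\varrho}{\Delta}-\ln\det(I+\nabla\varrho)\Big\}.
$$

Integration by parts gives $\mathbb E\{\xi^\top\varrho\}=\Delta\,\mathbb E\{\operatorname{tr}\nabla\varrho\}$. Finally, $|\operatorname{tr}B-\ln\det(I+B)|\le\sum_{m\ge2}\|B\|^m/m\le\|B\|^2$ whenever $\|B\|\le1/2$. $\square$

*Reduction to Gaussian increments.* Fix $a$ and $b$, and let $\nu$ denote a volatility vector near $v$. Until a factor reaches zero, the process $2\sqrt{X/\nu}$ has identity diffusion matrix and drift

$$
z\mapsto\frac{2a/\nu-1/2}{z}+\frac{bz}{2}.
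$$

Fix a cube $\mathcal C=[1/R,R]^K$. Multiply this drift by a smooth function that equals one on $\mathcal C$ and has compact support in $(0,\infty)^K$, and call the result $\mu_\nu$. The diffusion with drift $\mu_\nu$ agrees with the original one until it leaves $\mathcal C$. Its law is equivalent to Wiener measure, which incidentally shows that $p(\theta)>0$.

The *$\nu$-chain* is

$$
Z_{i+1}=Z_i+\Delta\mu_\nu(Z_i)+\xi_i,\qquad \xi_i\ \text{i.i.d.}\ \mathcal N(0,\Delta I).
$$

Since $\mu_\nu$ is bounded and Lipschitz, Girsanov's theorem shows that freezing the drift between grid points costs at most $C\Delta$ in relative entropy over $[0,1]$. By Pinsker's inequality, over at most $T$ steps and from any common initial law,

$$
\big\|\mathrm{Law}(\text{sampled diffusion with drift }\mu_\nu)-\mathrm{Law}(\nu\text{-chain})\big\|_{TV}\le C\sqrt\Delta. \tag{A1}
$$

Next, let $F(\nu)$ be a smooth family of invertible $K\times K$ matrices. Fix $L\ge1$ and assign *levels* $0=\lambda_1\le\dots\le\lambda_K\le L$ to the rows. The map

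$$
\Psi_\nu(z)=F(\nu)\,(\nu z^2/4)
$$

is a diffeomorphism from $(0,\infty)^K$ onto an open set. Let $J_\nu$ be its Jacobian and put $\Gamma_\nu=J_\nu J_\nu^\top$. If $f_j$ denotes row $j$ of $F(\nu)$ and $X=\nu z^2/4$, then

$$
(\Psi_\nu)_j=f_j^\top X,\qquad(\Gamma_\nu)_{jj'}=(\nu f_jf_{j'})^\top X.
$$

**Lemma A.2** *Coupling.*

*Let $n\le T$, $\delta\to0$, a vector $v'$, weights $w_i\in(0,1]$ and vectors $\phi_i\in\mathbb R^K$, for $0\le i\le n$, be deterministic and depend on $T$. Assume the following.*

*(C1) If $\lambda_j,\lambda_{j'}\le\ell\le L-2$, then $(\Gamma_\nu)_{jj'}$ is a linear combination of the coordinates of $\Psi_\nu$ of level at most $\ell+1$. Its coefficients are constants, the same for $\nu=v$ and $\nu=v'$.*

*(C2) $w_{i+1}^2\ge\big(1-\Delta/(2h_L)\big)w_i^2$.*

*(C3) $\phi_0=0$, each $\phi_i$ vanishes outside level $L$, and*

$$
|v'-v|+|\phi_i|\le\delta w_i,\qquad|\phi_{i+1}-\phi_i|\le\delta w_i\Delta/h_L .
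$$

*Let $Z$ be a $v$-chain. Suppose that $Z_0,Z_0'\in(0,\infty)^K$ are independent of its innovations and satisfy $\Psi_{v'}(Z'_0)=\Psi_v(Z_0)$. Then there are adapted processes $Z'$ and $D$ with the following properties.*

*(a) The relative entropy of $(Z'_i)_{i\le n}$ with respect to the $v'$-chain with the same initial law is at most $C\delta^2h_L^{-2}\,\Delta\sum_{i<n}w_i^2$.*

*(b) The level-zero coordinates of $D_i$ vanish, and $\mathbb E|D_i|^2\le C\delta^2h_Lw_i^2$.*

*(c) Outside an event of probability $o(1)$, if $Z'_0,\dots,Z'_n\in\mathcal C$, then for all $i\le n$*

$$
\Psi_{v'}(Z'_i)=\Psi_v(Z_i)+\phi_i+D_i,\qquad|Z_i'-Z_i|\le C(|D_i|+\delta w_i). \tag{A2}
$$

**Proof of Lemma A.2.**

*Step 1: one transition.* Let $z'\in\mathcal C$ and let $z$ be near $z'$. Write $J_v(z)=\Lambda O$ and $J_{v'}(z')=\Lambda'O'$. Here $\Lambda$ and $\Lambda'$ are the lower triangular Cholesky factors of $\Gamma_v(z)$ and $\Gamma_{v'}(z')$, and $O$ and $O'$ are orthogonal. All four matrices are smooth in their arguments. Let $P_0$ be the projection on the level-zero coordinates, and put

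$$
B=(I-P_0)(\Lambda'-\Lambda)O,\qquad\beta=\|P_0(\Lambda'-\Lambda)\|,\qquad d=|z'-z|+|v'-v| .
$$

For a control $u\in\mathbb R^K$ define

$$
\begin{aligned}
z'_+(\xi)&=\Psi_{v'}^{-1}\Big(\Psi_{v'}(z')+\Psi_v\big(z+\Delta\mu_v(z)+\xi\big)-\Psi_v(z)+u+B\xi\Big),\\
\varrho(\xi)&=z'_+(\xi)-z'-\Delta\mu_{v'}(z')-O'^\top O\xi .
\end{aligned}
$$

Choose $\eta_0>0$ so small that, when $|\xi|,|u|,d,\Delta\le\eta_0$, the points $z$ and $z+\Delta\mu_v(z)+\xi$ have positive coordinates and $z'_+(\xi)$ is defined. On this compact set, $\varrho$ is a smooth function of $(\xi,\Delta,u,z,z',v')$.

If $d=0$ and $u=0$, then $\varrho$ vanishes for all $\xi$ and $\Delta$. Hence, for $u=0$, its derivatives in $(\xi,\Delta)$ of order at most two are bounded by $Cd$. At $u=0$, $\Delta=0$ and $\xi=0$ we have $\varrho=0$ and

$$
\nabla\varrho=J_{v'}(z')^{-1}(\Lambda O+B-\Lambda'O)=-J_{v'}(z')^{-1}P_0(\Lambda'-\Lambda)O .
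$$

A nonzero $u$ changes $\varrho$ and $\nabla\varrho$ by at most $C|u|$. Therefore

$$
|\varrho(0)|\le C(|u|+\Delta d),\qquad\|\nabla\varrho(\xi)\|\le C\big(\beta+|u|+d(\Delta+|\xi|)\big).
$$

Let $\chi$ be a fixed smooth cutoff that equals one on $\{|\xi|\le\eta_0/2\}$ and is supported in $\{|\xi|<\eta_0\}$. The function $\chi\varrho$ satisfies the same two bounds. Since $\beta\le Cd$, its gradient has norm at most $1/2$ when $d$ and $|u|$ are small enough. Lemma A.1 then gives

$$
\mathrm{KL}\big(\mathrm{Law}(O'^\top O\xi+(\chi\varrho)(\xi))\,\big\|\,\mathcal N(0,\Delta I)\big)\le C\Big(\frac{|u|^2}{\Delta}+\beta^2+\Delta d^2\Big). \tag{A3}
$$

*Step 2: construction.* Let $H=\operatorname{diag}(h_{\lambda_1},\dots,h_{\lambda_K})$ and $D_0=0$, and fix a small $\eta>0$. Call step $i$ *active* if $Z'_m\in\mathcal C$ and $|D_m|\le\eta$ for all $m\le i$, and $|\xi_m|\le\eta_0/2$ for all $m<i$.

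At an active step, apply Step 1 with $z=Z_i$, $z'=Z'_i$ and

$$
u_i=\phi_{i+1}-\phi_i-\Delta H^{-1}D_i .
$$

Then set

$$
\begin{aligned}
Z'_{i+1}&=Z'_i+\Delta\mu_{v'}(Z'_i)+O_i'^\top O_i\xi_i+(\chi\varrho_i)(\xi_i),\\
D_{i+1}&=(I-\Delta H^{-1})D_i+B_i\xi_i .
\end{aligned}
$$

At an inactive step, set $Z'_{i+1}=Z'_i+\Delta\mu_{v'}(Z'_i)+\xi_i$ and use the same recursion for $D$ with $B_i=0$. The level-zero coordinates of $D$ remain zero.

We check by induction that Step 1 applies at every active step. Suppose that $Z_i$ is positive, $Z'_i\in\mathcal C$, $|D_i|\le\eta$ and the identity in (A2) holds. Smoothness of $\Psi_v^{-1}$ and (C3) give $d_i\le C(|D_i|+\delta w_i)$, which includes the inequality in (A2). Also $|u_i|\le\delta+\eta$. Both quantities are small enough for Step 1 if $\eta$ is small and $T$ is large. If moreover $|\xi_i|\le\eta_0/2$, then $Z_{i+1}$ is positive and $Z'_{i+1}=z'_+(\xi_i)$. This is the identity in (A2) at time $i+1$.

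*Step 3: second moments.* The rows of $\Lambda$ of level at most $\ell$ form the Cholesky factor of the corresponding leading block of $\Gamma$, padded with zeros. The Cholesky map is Lipschitz on compact sets of positive definite matrices. We use this with (C1) and (A2) for rows of level at most $L-2$, and the bound $Cd_i$ for the other rows. At an active step, row $j$ of $\Lambda_i'-\Lambda_i$ therefore satisfies

$$
|(\Lambda_i'-\Lambda_i)_{j\cdot}|^2\le C_1\Big(\sum_{m:\,\lambda_m\le\lambda_j+1}D_{i,m}^2+\delta^2w_i^2\,\mathbb I\{\lambda_j\ge L-1\}\Big). \tag{A4}
$$

Put $C_2=2C_1(K+1)$ and $q_L=q_{L+1}=\delta^2$, and define $q_\ell=C_2h_\ell q_{\ell+1}$ for $1\le\ell<L$. For large $T$ we have $C_2h_L\le1$, so $q_\ell$ is nondecreasing in $\ell$. Since $h_{\ell+1}^2=h_\ell$,

$$
q_\ell=C_2^{L-\ell}\,\delta^2h_\ell^2/h_L^2,\qquad1\le\ell\le L. \tag{A5}
$$

We claim that every coordinate $j$ of level $\ell\ge1$ satisfies

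$$
\mathbb E D_{i,j}^2\le C_2h_\ell\,q_{\ell+1}w_i^2\le q_\ell w_i^2 . \tag{A6}
$$

This holds for $i=0$. If it holds at time $i$, then (A4) gives, for a row of any level $\ell\ge0$,

$$
\mathbb E\big\{\mathbb I\{i\text{ active}\}\,|(\Lambda_i'-\Lambda_i)_{j\cdot}|^2\big\}\le\tfrac12C_2\,q_{\ell+1}w_i^2. \tag{A7}
$$

The innovation $\xi_i$ is independent of the past and $O_i$ is orthogonal. Hence, for $\ell\ge1$,

$$
\begin{aligned}
\mathbb E D_{i+1,j}^2&\le\Big(1-\frac{\Delta}{h_\ell}\Big)\mathbb E D_{i,j}^2+\frac\Delta2C_2q_{\ell+1}w_i^2\\
&\le C_2h_\ell q_{\ell+1}\Big(1-\frac{\Delta}{2h_\ell}\Big)w_i^2 .
\end{aligned}
$$

Because $h_\ell\le h_L$, condition (C2) completes the induction. This proves (A6) and part (b).

*Step 4: entropy.* By (C3), (A6) and the case $\ell=0$ of (A7),

$$
\mathbb E\Big\{\mathbb I\{i\text{ active}\}\Big(\frac{|u_i|^2}\Delta+\beta_i^2+\Delta d_i^2\Big)\Big\}
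\le Cw_i^2\Big(\frac{\Delta\delta^2}{h_L^2}+\Delta\sum_{\ell=1}^L\frac{q_\ell}{h_\ell^2}+q_1+\Delta\delta^2\Big).
$$

By (A5) and $h_1^2=\Delta$, the right-hand side is at most $C\Delta\delta^2w_i^2/h_L^2$. Inactive steps are exact transitions of the $v'$-chain.

The bound (A3) is conditional on the full past. By convexity of relative entropy, conditioning only on the past of $Z'$ does not increase the expected entropy of a transition. The chain rule now gives part (a).

*Step 5: stopping.* Let $M_i=\sum_{m<i}B_m\xi_m$. Summation by parts in the recursion for $D$ gives $|D_{i,j}|\le2\max_{m\le i}|M_{m,j}|$. Doob's inequality and (A7) yield $\mathbb E\max_i|D_i|^2\le C\delta^2\to0$. Also $\mathbb P(\max_{i<n}|\xi_i|>\eta_0/2)\to0$. Outside an event of probability $o(1)$, a step can therefore be inactive only if $Z'$ has left $\mathcal C$. Together with Step 2, this proves part (c). $\square$

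For $\theta\in\Theta$ and small $s$, let $\theta(s)=(v(s),a,b,x)$, where $v(0)=v$ and

$$
\frac{dv_k}{ds}=\frac1{x_k\prod_{m\ne k}(v_k-v_m)} .
$$

Every coordinate moves at nonzero speed. A divided difference of order $K-1$ annihilates polynomials of degree at most $K-2$. Hence

$$
\sum_kx_k\,v_k(s)^j\quad\text{is constant in $s$ for }0\le j\le K-1. \tag{A8}
$$

**Lemma A.3** *Indistinguishable volatilities.*

*For $\theta\in\Theta$, $k\le K$ and an integer $M\ge1$,*

$$
\limsup_{c\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\tilde v_k}\ \frac1M\sum_{m=1}^M\mathbb P_{\theta(mcr_T)}\big(|\tilde v_k-v_k(mcr_T)|\le c^2r_T\big)\le\frac1M+1-p(\theta).
$$

**Proof of Lemma A.3.**

Fix $\kappa>0$. Choose $\mathcal C$ so that, under $\theta$, the process $2\sqrt{X/v}$ stays in its interior on $[0,1]$ with probability greater than $p(\theta)-\kappa$. By weak continuity, the same is true for all volatility vectors near $v$.

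Let $F(\nu)$ have rows $\nu^0,\dots,\nu^{K-1}$. Give the row $\nu^j$ level $\operatorname{len}(j)$, and take $L=\operatorname{len}(K)$. The only coordinate of level zero is the observed sum. If $j,j'<2^\ell$ and $\ell\le L-2$, then

$$
j+j'+1<2^{\ell+1}\le2^{L-1}\le K .
$$

The corresponding entry of $\Gamma_\nu$ is $S_{j+j'+1}$, which is therefore itself a coordinate of $\Psi_\nu$ of level at most $\ell+1$. Thus (C1) holds.

For each $m$, apply Lemma A.2 with $n=T$, $w_i=1$, $\phi_i=0$, $v'=v(mcr_T)$ and $\delta=|v'-v|\le CMc\,h_L$. The starting points $2\sqrt{x/v}$ and $2\sqrt{x/v'}$ are admissible by (A8). By part (a) and Pinsker's inequality, the law of $Z'$ is within total variation distance $CMc$ of the $v'$-chain. By parts (b) and (c), outside an event of probability $o(1)$, the processes $Z'$ and $Z$ give the same observations whenever $Z'$ stays in $\mathcal C$.

Let $\mathcal A_m$ be the set of samples on which $|\tilde v_k-v_k(mcr_T)|\le c^2r_T$. Let $\mathbb Q$ be the law of the observations generated by the $v$-chain. We first discard the paths that leave $\mathcal C$, then use (A1), and then use the coupling:

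$$
\begin{aligned}
\mathbb P_{\theta(mcr_T)}(\mathcal A_m)
&\le1-p(\theta)+\kappa+\mathbb P(Z'\text{ stays in }\mathcal C\text{ and gives a sample in }\mathcal A_m)+CMc+o(1)\\
&\le1-p(\theta)+\kappa+\mathbb Q(\mathcal A_m)+CMc+o(1).
\end{aligned}
$$

The error terms do not depend on the estimator. Since $dv_k/ds\ne0$, the sets $\mathcal A_1,\dots,\mathcal A_M$ are disjoint for small $c$ and large $T$. Average over $m$, and let $T\to\infty$, $c\downarrow0$ and $\kappa\downarrow0$, in that order. $\square$

**Proof of Theorem 2.**

For fixed $M$ and small $c$, the points $v(mcr_T)$, $1\le m\le M$, lie within distance $r_T$ of $v$. The largest of their error probabilities is at least the average. By Lemma A.3, the limit in the theorem is at least $p(\theta)-1/M$. Let $M\to\infty$. $\square$

**Proof of Theorem 3.**

*Part i.* The observations provide a $\Delta$-proxy for each element of $\mathcal V_0$, and linear combinations of proxies are proxies. The proof of Proposition 1 does not use distinctness of the $v_k$. It therefore provides an $h$-proxy for each $f\in\mathcal V_L$, with $h\asymp h_L$. Its value on the block containing $t$ has error $O_{\mathbb P}(\sqrt{h_L})=O_{\mathbb P}(h_{L+1})$.

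*Part ii.* Choose a basis of $\mathcal V_0$ and extend it successively to bases of $\mathcal V_1,\dots,\mathcal V_{L-1}$. Give level $\ell$ to the vectors chosen at stage $\ell$. Complete them to a basis of $\mathbb R^K$ whose last vector is $f$, and give the new vectors level $L$. Let $F$ be the constant matrix with these rows. With $v'=v$, condition (C1) follows from the definition of $\mathcal V_{\ell+1}$.

Put $t^*=\Delta\lfloor t/\Delta\rfloor$. Since $X_t-X_{t^*}=o_{\mathbb P}(h_{L+1})$, it suffices to consider $f^\top X_{t^*}$. Define

$$
n=2\lceil\sqrt{h_L}/\Delta\rceil,\qquad t_i=t^*+(i-n/2)\Delta,\qquad w_i=\exp\{-|t_i-t^*|/(4h_L)\}.
$$

These weights satisfy (C2) and $\Delta\sum_iw_i^2\le Ch_L$. The end weights $w_0=w_n$ tend to zero faster than any power of $\Delta$.

Reveal $X_{t_0}$ and $X_{t_{n+1}}$ to the estimator. By the Markov property, the observations outside $[t_0,t_{n+1}]$ can be simulated from these two vectors. We may thus assume that the estimator is a function of these vectors, of the level-zero coordinates at $t_0,\dots,t_n$, and of an independent uniform variable.

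Fix $\kappa>0$. Since every $a_k>0$, all coordinates of $X_t$ are almost surely positive. The window shrinks to $t$, so we can choose $\mathcal C$ such that $2\sqrt{X/v}$ stays in its interior throughout the window with probability at least $1-\kappa$, for large $T$. By (A1), at a cost of $\kappa+o(1)$ in total variation, we may replace its values at $t_0,\dots,t_{n+1}$ by a $v$-chain $Z$ with the same initial law. This chain stays in $\mathcal C$ with probability at least $1-\kappa-o(1)$. Write $\mathcal E(Z)$ for the estimate minus its target $\Psi_v(Z_{n/2})_K$.

Fix $M\ge1$ and $c>0$, and put $\delta_0=c\,h_{L+1}$. For $1\le m\le M$, apply Lemma A.2 with

$$
\delta=m\delta_0,\qquad Z_0'=Z_0,\qquad\phi_i=\delta(w_i-w_0)\,(0,\dots,0,1)^\top .
$$

Condition (C3) holds because $e^{y/4}-1\le y$ on $[0,1]$. The relative entropy in part (a) is at most $C\delta^2/h_L\le CM^2c^2$.

Append to $Z'$ one exact transition of the $v$-chain, maximally coupled with the last transition of $Z$. This adds no entropy. The conditional probability that $Z'_{n+1}\ne Z_{n+1}$ is at most $C|Z'_n-Z_n|/\sqrt\Delta$. On the event where (A2) holds, this bound has expectation at most $Cw_n/\sqrt\Delta\to0$.

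The laws of $Z'$ and $Z$ are thus within total variation distance $CMc$. With probability at least $1-\kappa-CMc-o(1)$, the two paths satisfy (A2) and give the estimator the same inputs. On that event, using the same uniform variable for both,

$$
\mathcal E(Z')=\mathcal E(Z)-m\delta_0+m\delta_0w_0-D_{n/2,K}.
$$

The last two terms are $o_{\mathbb P}(\delta_0)$, by $w_0\to0$ and part (b). Consequently,

$$
\mathbb P\big(|\mathcal E(Z)|\le\delta_0/4\big)\le\mathbb P\big(|\mathcal E(Z)-m\delta_0|<\delta_0/2\big)+\kappa+2CMc+o(1).
$$

The events on the right are disjoint for different $m$. Average over $m$ and return to the diffusion. Uniformly over estimators, the probability of an error at most $c\,h_{L+1}/4$ is bounded by

$$
\frac1M+2\kappa+2CMc+o(1).
$$

Let $T\to\infty$, then $c\downarrow0$, and finally $M\to\infty$ and $\kappa\downarrow0$. $\square$

**Proof of Theorem 4.**

*Part i.* The supremum defining $\mathcal Q_T(c)$ can be restricted to rational $u$. Hence $\mathcal Q_T(c)$ is the supremum, over estimators $\tilde\psi$, of

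$$
\int\mathbb P_\theta\big(|\tilde\psi-\psi|<c\,\epsilon_T\big)\,\pi(d\theta).
$$

The limits as $c\to\infty$ follow from Theorem 1.

For the limits as $c\downarrow0$, fix a sequence of values of $c$ and, for each $c$ and $T$, an estimator within $1/T$ of the supremum. For $X_{k,t}$, apply Theorem 3 with $L=\operatorname{len}(K-1)$ at each $\theta$. The reverse Fatou lemma, used first in $T$ and then in $c$, gives the claim.

For $v_k$, use estimators that are nearly optimal for $\mathcal Q_T(c^2)$, and put $g_{T,c}(\theta)=\mathbb P_\theta(|\tilde v_k-v_k|<c^2r_T)$. As $s\to0$, the maps $v\mapsto v(s)$ tend to the identity in $C^1$ on compact sets. By assumption 2 and approximation of the conditional density by continuous ones, the image of $\pi$ under $\theta\mapsto\theta(s)$ tends to $\pi$ in total variation. Therefore, for fixed $M$ and $c$,

$$
\int g_{T,c}\,d\pi=\int\frac1M\sum_{m=1}^Mg_{T,c}\big(\theta(mcr_T)\big)\,\pi(d\theta)+o(1).
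$$

By assumption 1, $p(\theta)=1$ on the support of $\pi$. Lemma A.3 and the reverse Fatou lemma bound the iterated upper limit by $1/M$. Let $M\to\infty$.

*Part ii.* Define the following function of $\tilde X_T$:

$$
\check v_k=\frac{\sum_{i<T}(X_{k,(i+1)\Delta}-X_{k,i\Delta})^2}{\Delta\sum_{i<T}X_{k,i\Delta}} .
$$

Each variable $(X_{k,(i+1)\Delta}-X_{k,i\Delta})^2-v_k\Delta X_{k,i\Delta}$ is $O(\Delta)$ and has conditional mean $O(\Delta^2)$. Their sum is therefore $O(\sqrt\Delta)$.

Let $\mathcal H$ be the $1/4$-Hölder constant of $X_k$ on $[0,1]$. Its moments are uniformly bounded, by Kolmogorov's criterion. The path stays above $x_k/2$ until time $\min\{1,(x_k/(2\mathcal H))^4\}$, so the denominator of $\check v_k$ is at least $x_k/2$ times this quantity. Its reciprocal is thus $O(1)$, and

$$
\mathbb E(\check v_k-v_k)^2\le C/T .
$$

Draw the data from their marginal law and start the sampler from the posterior. Just before and just after a parameter move, the pair $(v,\tilde X_T)$ has its joint law under the model. That move does not change $\check v_k$, and the path move does not change $v_k$. Consecutive draws therefore satisfy $\mathbb E(v_k^{(1)}-v_k^{(0)})^2\le4C/T$. Now

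$$
1-\operatorname{Corr}\big(v_k^{(0)},v_k^{(1)}\mid\tilde y_T\big)=\frac{\mathbb E\{(v_k^{(1)}-v_k^{(0)})^2\mid\tilde y_T\}}{2\operatorname{Var}(v_k\mid\tilde y_T)} .
$$

The numerator is $O_{\mathbb P}(1/T)$ by Markov's inequality. By Chebyshev's inequality, a posterior variance below $c^2r_T^2/2$ puts posterior mass at least $1/2$ within $cr_T$ of the posterior mean. This event has probability at most $2\mathcal Q_T(c)$. Part i then gives $r_T^2/\operatorname{Var}(v_k\mid\tilde y_T)=O_{\mathbb P}(1)$, which proves the claim.

*Part iii.* The parameter chain of a two-block Gibbs sampler is reversible and has nonnegative spectrum, cf. Liu et al. (1994). The autocorrelations of $v_k$ are therefore the moments of a probability measure $\omega$ on $[0,1]$. By Jensen's inequality, the integrated autocorrelation time satisfies

$$
\int\frac{1+z}{1-z}\,\omega(dz)\ge\frac1{1-\int z\,\omega(dz)} .
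$$

The result follows from part ii. $\square$

## References

Amengual, Dante, and Lluc Puig-Codina. (2026). "A Bayesian analysis of the Cox-Ingersoll-Ross model". Documentos de Trabajo, 2640, Banco de España.

Barucci, Emilio, Paul Malliavin, Maria Elvira Mancino, Roberto Renò and Anton Thalmaier. (2003). "The price-volatility feedback rate: An implementable mathematical indicator of market stability". *Mathematical Finance*, 13, pp. 17-35.

Chen, Ren-Raw, and Louis Scott. (1993). "Maximum likelihood estimation for a multifactor equilibrium model of the term structure of interest rates". *Journal of Fixed Income*, 3(3), pp. 14-31.

Chong, Carsten, Marc Hoffmann, Yanghui Liu, Mathieu Rosenbaum and Grégoire Szymanski. (2024). "Statistical inference for rough volatility: Minimax theory". *Annals of Statistics*, 52. arXiv:2210.01214.

Collin-Dufresne, Pierre, Robert S. Goldstein and Christopher S. Jones. (2008). "Identification of maximal affine term structure models". *Journal of Finance*, 63, pp. 743-795.

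Cox, John C., Jonathan E. Ingersoll and Stephen A. Ross. (1985). "A theory of the term structure of interest rates". *Econometrica*, 53, pp. 385-407.

Crisan, Dan, Michael Kouritzin and Jie Xiong. (2009). "Nonlinear filtering with signal dependent observation noise". *Electronic Journal of Probability*, 14, pp. 1863-1883.

Cuchiero, Christa, and Josef Teichmann. (2015). "Fourier transform methods for pathwise covariance estimation in the presence of jumps". *Stochastic Processes and their Applications*, 125, pp. 116-160.

Feller, William. (1951). "Two singular diffusion problems". *Annals of Mathematics*, 54, pp. 173-182.

Hoffmann, Marc. (2002). "Rate of convergence for parametric estimation in a stochastic volatility model". *Stochastic Processes and their Applications*, 97, pp. 147-170.

Jagannathan, Ravi, Andrew Kaplin and Steve Sun. (2003). "An evaluation of multi-factor CIR models using LIBOR, swap rates, and cap and swaption prices". *Journal of Econometrics*, 116, pp. 113-146.

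Kulik, Alexei, and Michael Scheutzow. (2020). "Well-posedness, stability and sensitivities for stochastic delay equations: A generalized coupling approach". *Annals of Probability*, 48, pp. 3041-3076.

Liu, Jun S., Wing Hung Wong and Augustine Kong. (1994). "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes". *Biometrika*, 81, pp. 27-40.

Liu, Yi. (2026). "Volatility of volatility and leverage under infinite-variation jumps: A square-root law". arXiv:2612.00542.

Longstaff, Francis A., and Eduardo S. Schwartz. (1992). "Interest rate volatility and the term structure: A two-factor general equilibrium model". *Journal of Finance*, 47, pp. 1259-1282.

Nelson, Daniel B., and Dean P. Foster. (1994). "Asymptotic filtering theory for univariate ARCH models". *Econometrica*, 62, pp. 1-41.

Ramer, Roald. (1974). "On nonlinear transformations of Gaussian measures". *Journal of Functional Analysis*, 15, pp. 166-187.

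Roberts, Gareth O., and Osnat Stramer. (2001). "On inference for partially observed nonlinear diffusion models using the Metropolis-Hastings algorithm". *Biometrika*, 88, pp. 603-621.

Shiga, Tokuzo, and Shinzo Watanabe. (1973). "Bessel diffusions as a one-parameter family of diffusion processes". *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 27, pp. 37-46.

Vetter, Mathias. (2015). "Estimation of integrated volatility of volatility with applications to goodness-of-fit testing". *Bernoulli*, 21, pp. 2393-2418.

Wang, Feng-Yu. (2011). "Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds". *Annals of Probability*, 39, pp. 1449-1467.

Zhou, Bin. (1996). "High-frequency data and volatility in foreign-exchange rates". *Journal of Business & Economic Statistics*, 14, pp. 45-52.
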